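# On the Probability of Uniform Deviations for Dependent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nobel and Dembo showed that uniform convergence of sample averages passes from an i.i.d. process to every stationary β-mixing process with the same marginal. For uniformly bounded classes we bound the probability that the uniform error exceeds a fixed level, given any bound $b(k)\to0$ on the mixing coefficients. If the level is small, the class contains a function that is not almost surely constant, and $b$ is regular (for instance, $\log(1/b)$ is regularly varying), the exponent has the best possible order. Under geometric mixing this order is $n/\log n$. For such classes and arbitrary $b$, convergence is exponentially fast for all processes obeying the bound if and only if $\sum_k 1/\log(e/b(k))<\infty$.

*Key words:* uniform convergence, absolutely regular processes, large deviations, Bernstein inequality, empirical risk minimization.

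## 1 Introduction

Let $X_0,X_1,\dots$ have common distribution $P$, and let $\mathcal F$ be a uniformly bounded class of functions. Write

$$\Delta_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=0}^{n-1}f(X_t)-Pf\Big| .$$

Call $\mathcal F$ *uniformly convergent* if $\Delta_n\to0$ almost surely when the observations are independent. Nobel and Dembo (1990, 1993) proved that $\Delta_n$ then tends to zero for every stationary absolutely regular process with marginal $P$.

Applications need more than a limit. A rule that minimizes the empirical risk over $\mathcal F$ has excess risk at most $2\Delta_n$, so its reliability is governed by $\mathbb P(\Delta_n>\epsilon)$. For independent observations this probability is exponentially small in $n$. We ask how much of that decay survives dependence.

Section 2 recalls earlier work. Section 3 contains the main result (Theorem 1), which bounds $\mathbb P(\Delta_n>\epsilon)$ for every mixing rate and shows that the bound is sharp for regular rates. The upper bound follows from a finite-sample inequality (Theorem 2). It needs no stationarity, and no condition on $\mathcal F$ beyond those of Nobel and Dembo.

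The lower bound is proved in Section 4. In particular, we construct a geometrically β-mixing binary process that produces $n$ consecutive ones with probability at least $\exp(-Cn/\log n)$. Section 5 gives the criterion for exponential convergence, a Bernstein inequality with the optimal logarithmic factor, and consequences for empirical risk minimization.

## 2 The Theorem of Nobel and Dembo and the Method of Blocking

Observations take values in a standard Borel space. Classes are permissible in the sense of Pollard (1984) and, after rescaling, take values in $[0,1]$.

Let $\beta(k)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ and the product of their laws. A *rate* is a nonincreasing sequence $b(k)\to0$ with $b(0)=1$. Let $\mathcal M(P,b)$ denote the processes, stationary or not, whose terms have law $P$ and which satisfy $\beta(k)\le b(k)$ for all $k\ge1$.

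**Theorem A (Nobel and Dembo).** *If $\mathcal F$ is uniformly convergent, then $\Delta_n\to0$ almost surely for every stationary process in $\mathcal M(P,b)$.*

Adams and Nobel (2010) and van Handel (2013) obtained this conclusion for all ergodic processes, under stronger assumptions on $\mathcal F$ and without rates. Quantitative results usually rest on blocking, as in Yu (1994). Karandikar and Vidyasagar (2002) made Theorem A quantitative in this way; under geometric mixing their bound has order $\exp(-c\sqrt n)$. Expected suprema under bracketing conditions are studied by Doukhan, Massart and Rio (1995) and Deb and Mukherjee (2024).

More is known for a single function, even under the weaker assumption of strong mixing. Polynomial rates are treated by Rio (2017), and stretched exponential rates by Merlevède, Peligrad and Rio (2011).

The closest earlier bound is that of Merlevède, Peligrad and Rio (2009). Under geometric mixing it gives $\exp(-cn/(\log n\log\log n))$. Our use of Cantor-like index sets comes from their work.

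Bryc and Dembo (1996) proved a large deviation principle under a summability condition that covers the rates $\exp(-k(\log k)^{1+\eta})$, $\eta>0$. The sufficiency half of Corollary 1 is close to their result. Geometrically ergodic Markov chains have exponential bounds (Dedecker and Gouëzel, 2015). We know of no earlier example showing that general geometrically β-mixing processes lose a logarithm at a fixed deviation level.

We use two standard tools.

**Lemma A (Berbee, 1979).** *Consider finitely many successive blocks of a process in $\mathcal M(P,b)$, at mutual distance at least $k$. On an enlarged space there are independent blocks with the same individual laws, each differing from the original with probability at most $b(k)$.*

For a finite set $W$ of times put $S_W(f)=\sum_{t\in W}(f(X_t)-Pf)$ and $\|S_W\|=\sup_{\mathcal F}|S_W(f)|$.

**Lemma B.** *Let $W$ be a disjoint union of blocks $W_i$ of size at most $q$, with observations in different blocks independent, and let $Y=\|S_W\|$. Then, for $\lambda>0$,*

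$$\log Ee^{\lambda Y}\le\lambda EY+\lambda^2q|W|/8 .$$

*If $\mathcal F$ is countable and $\lambda\le1/(4q)$, then also*

$$\log Ee^{\lambda Y}\le2\lambda EY+\lambda^2\sup_{\mathcal F}\sum_i\operatorname{Var}S_{W_i}(f).$$

The first bound is the bounded differences inequality (McDiarmid, 1989). The second follows from Theorem 1.1 of Klein and Rio (2005), since $\exp((e^{2t}-1)/2)-1\le2t$ on $[0,1/4]$.

Put $E_n=\max_{W\subseteq[0,n)}E\|S_W\|$, and let $M_m$ be the value of $E\|S_{[0,m)}\|$ for independent observations. The spacing argument of Nobel and Dembo gives the following bound.

**Lemma 1.** *For every $k\ge1$, $E_n\le kM_{\lceil n/k\rceil}+nb(k)$. If $\mathcal F$ is uniformly convergent, then $E_n/n\to0$ uniformly over $\mathcal M(P,b)$.*

**Proof:** Split $W$ into residue classes modulo $k$ and apply Lemma A to each class. Changing one observation changes the norm by at most 1, and $M_m$ is nondecreasing by Jensen's inequality. For the second claim use $M_m/m\to0$, and then let $k\to\infty$. □

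## 3 Deviation Bounds for Absolutely Regular Processes

Given a rate $b$, put $\gamma(k)=\log(e/b(k))\in[1,\infty]$, and define, for $u\ge1$ and $x>0$,

$$T_b(u)=\sum_{k\ge0:\ \gamma(k)\le u}\frac u{\gamma(k)},\qquad I_b(x)=\min\{u\ge1:T_b(u)\ge x\}.$$

We omit the subscript when the rate is clear. The function $T$ is finite and right-continuous, $T(u)\ge u$, and $T(u)/u$ is nondecreasing. Hence $I(x)\to\infty$, and $I(Cx)\le CI(x)$ for $C\ge1$.

Let

$$H_k=\sum_{j=0}^k\frac1{\gamma(j)},\qquad \varrho_k=\frac{\gamma(k)H_k}{k}.$$

Call $b$ *regular* if $\varrho_k$ is bounded or tends to infinity. If $\sum1/\gamma(k)<\infty$, then $k/\gamma(k)\to0$, so $b$ is regular. By Karamata's theorem, $b$ is also regular whenever $\gamma$ is regularly varying, with any index.

**Theorem 1.** *Let $\mathcal F$ be uniformly convergent, let $b$ be a rate, and let $0<\epsilon\le1$.*

*a. There are $c,C>0$, depending only on $\epsilon$, and $n_0=n_0(\mathcal F,P,b,\epsilon)$ such that every process in $\mathcal M(P,b)$ satisfies*

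$$\mathbb P(\Delta_n>\epsilon)\le C\exp(-I(cn)),\qquad n\ge n_0 .$$

*b. Suppose that $b$ is regular and that $P(|f-Pf|>\epsilon)>0$ for some $f\in\mathcal F$. There are $c',C'>0$ such that, for every large $n$, some stationary process in $\mathcal M(P,b)$ satisfies*

$$\mathbb P(\Delta_n>\epsilon)\ge c'\exp(-I(C'n)).$$

*If $\varrho_k\to\infty$, a single process serves for all large $n$.*

Under the hypotheses of part b, the largest possible value of $\mathbb P(\Delta_n>\epsilon)$ is therefore $\exp(-\Theta(I(n)))$. Evaluating $T$ gives the following examples.

| $b(k)$, $k\ge1$ | worst-case probability |
|---|---|
| $k^{-r}$, $r>0$ | $\Theta(n^{-r})$ |
| $\exp(-k^a)$, $0<a<1$ | $\exp(-\Theta(n^a))$ |
| $\exp(-k)$ | $\exp(-\Theta(n/\log n))$ |
| $\exp(-k\log k)$ | $\exp(-\Theta(n/\log\log n))$ |
| $\exp(-k(\log k)^{a})$, $a>1$ | $\exp(-\Theta(n))$ |

Part a contains Theorem A, because for a stationary process $\Delta_n$ converges almost surely by the subadditive ergodic theorem. We deduce part a from an inequality that holds for every sample size and confidence level.

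**Theorem 2.** *Consider any process in $\mathcal M(P,b)$. Let $u\ge1$ and $0<x\le n$, put $b_x=\min(1,nb/x)$, and suppose that $T_{b_x}(u)\le x$. Then*

$$\mathbb P\Big(n\Delta_n>20E_n+70\sqrt{nuV}+600x\Big)\le e^{-u} \tag{1}$$

*with $V=x/u$. If $\mathcal F$ is countable, one may take $V=\sum_{0\le k<x/u}b(k)$.*

**Proof:** *A sparse set of times.* Let $\gamma_x=\log(e/b_x)$ and $g(v)=\#\{k\ge0:\gamma_x(k)\le v\}$. For $v\ge1$ we have $\gamma_x(g(v))>v$, so

$$b(g(v))\le(x/n)e^{1-v}. \tag{2}$$

Let $J=\lfloor\log_2u\rfloor$ and $q=\lceil x/u\rceil$. Since $x\ge u$, we have $q\le2x/u$. Also $2^Jq>x/2$. Exchanging the order of summation gives

$$\sum_{j=1}^J2^{-j}g(2^j)\le2T_{b_x}(u)/u\le2q .$$

Moreover $g(u)\le T_{b_x}(u)\le x$.

Let $C_0$ be an interval of $q$ integers. Form $C_j$ from two translates of $C_{j-1}$, separated by $g(2^j)$ empty sites. Then $C_J$ has $2^Jq$ elements and spans at most $3\cdot2^Jq$ sites. Repeat $C_J$ periodically, with $g(u)$ empty sites between copies. The resulting set $\mathcal C$ has period greater than $x/2$ and density $\rho\ge1/5$.

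For a shift $s$ let $W_s=(\mathcal C+s)\cap[0,n)$. The average of $S_{W_s}$ over one period is $\rho S_{[0,n)}$. This is a fractional cover, as in Janson (2004). By convexity and Markov's inequality, it suffices to find $t$, independent of $s$, such that

$$E(\|S_{W_s}\|-t)_+\le te^{-u}\quad\text{for all }s, \tag{3}$$

for then $\mathbb P(n\Delta_n>10t)\le e^{-u}$.

*Making the blocks independent.* Fix $W=W_s$. A *node of level $j$* is the intersection of $W$ with one of the copies of $C_j$ in the construction. At most $(4n/x)u2^{-j}$ nodes of level $j$ are nonempty.

Use Lemma A to make the nodes of level $J$ independent, and call the resulting norm $Y'$. By (2),

$$E\big|\|S_W\|-Y'\big|\le xe^{1-u}. \tag{4}$$

Let $0<\lambda\le1/(4q)$. Suppose that a node of level $j\ge1$ has its original law and is independent of the remaining observations. Condition on their sum $y$. Let $\xi$ be the sum over the node, and let $\xi^*$ be that sum when the two halves of the node are made independent.

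Both $\|\xi\|$ and $\|\xi^*\|$ are at most $2^jq$. The two laws of the node differ in total variation by at most $b(g(2^j))$. Hence

$$Ee^{\lambda\|y+\xi\|}\le\big(1+b(g(2^j))e^{2\lambda2^jq}\big)Ee^{\lambda\|y+\xi^*\|}\le(1+x/n)\,Ee^{\lambda\|y+\xi^*\|},$$

where the last step uses (2).

Apply this to every node, starting at level $J$ and working down. Let $Y^*$ be the norm obtained when all nodes of level 0 are independent. Then

$$Ee^{\lambda Y'}\le e^{4u}Ee^{\lambda Y^*}. \tag{5}$$

*Concentration.* Nodes of level 0 are at distance at least $g(1)$. Lemma A and (2) therefore give $EY^*\le E_n+x$. Since $|\operatorname{Cov}(f(X_i),f(X_{i+k}))|\le b(k)$, the variances of these nodes sum to at most $2n\sum_{k<q}b(k)$. With either choice of $V$, Lemma B yields

$$\log Ee^{\lambda Y^*}\le2\lambda(E_n+x)+2\lambda^2nV .$$

Choose

$$\lambda=\min\Big\{\frac1{4q},\sqrt{\frac u{nV}}\Big\},\qquad t=2E_n+2x+\frac{7u}\lambda .$$

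By (5), $Ee^{\lambda(Y'-t)}\le e^{-u}$. Thus $E(Y'-t)_+\le e^{-u}/\lambda\le te^{-u}/7$. As $t\ge28x$, adding (4) proves (3). Finally, $t\le2E_n+58x+7\sqrt{nuV}$, which gives (1). □

**Proof of Theorem 1:** Put $\delta=(\epsilon/150)^2$, $\Lambda=\log(1/\delta)$, $c=\delta/(1+\Lambda)$ and $x=\delta n$. Then $\gamma_x=\max(1,\gamma-\Lambda)\ge\gamma/(1+\Lambda)$, so

$$T_{b_x}(u)\le(1+\Lambda)T_b(u+\Lambda).$$

Theorem 2 therefore applies whenever $1\le u<I(cn)-\Lambda$. With $V=x/u$, the last two terms of the threshold in (1) sum to at most $\epsilon n/2$. By Lemma 1, the first term is at most $\epsilon n/2$ for $n\ge n_0$. Letting $u$ increase to $I(cn)-\Lambda$ proves part a with $C=e/\delta$. If there is no admissible $u$, this bound is at least 1.

For part b, one of the sets $\{f>Pf+\epsilon\}$ and $\{f<Pf-\epsilon\}$ has probability in $(0,1)$. If all $n$ observations fall in that set, then $\Delta_n>\epsilon$. The claim follows from Theorem 3 below. □

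## 4 Processes with Long Runs

**Theorem 3.** *Let $b$ be regular and let $p=P(B)\in(0,1)$. There are $c,C>0$ such that, for every large $n$, some stationary process in $\mathcal M(P,b)$ satisfies*

$$\mathbb P(X_0,\dots,X_{n-1}\in B)\ge c\exp(-I(Cn)).$$

*If $\varrho_k\to\infty$, a single process serves for all large $n$.*

Two cases are elementary. If $H_\infty<\infty$, then $I(x)\ge x/H_\infty$, and the i.i.d. process suffices.

Suppose next that $\varrho_k\le C_0$ for all $k\ge1$. We use the classical dead leaves model. Put $w=b(2n)/2$. At each site start an independent Poisson number of intervals of length $2n$, with mean $w/(2n)$. Give each interval an independent value with law $P$ and an independent uniform priority. Let $X_t$ be the value of the covering interval of highest priority, or a fresh draw from $P$ if no interval covers $t$.

This process is stationary with marginal $P$. Resampling the intervals that cover both $0$ and $k$ shows that $\beta(k)\le2w$ for $k<2n$, and that $\beta(k)=0$ otherwise. With probability at least $(w/2)e^{-3w/2}\ge b(2n)/9$, exactly one interval meets $[0,n)$ and it covers $[0,n)$. The run therefore has probability at least $pb(2n)/9$.

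Now let $u=I(3C_0n)$ and $K=\#\{k:\gamma(k)\le u\}$. Then

$$3C_0n\le T(u)\le\gamma(K)H_K\le C_0K .$$

Hence $\gamma(2n)\le u$, so $b(2n)\ge e^{-u}$, as required.

**For the rest of this section, $H_\infty=\infty$ and $\varrho_k\to\infty$.** The model above is now inadequate, because the dependence created by a long run is visible across a gap nearly as long as the run. Instead we perturb a product measure by signed measures that raise the probability of a run, yet vanish when a much shorter stretch is integrated out. Signed expansions with inductive positivity proofs are familiar from the hard-core model; see Shearer (1985) and Scott and Sokal (2005).

We first choose the cost $A(m)$ of a run of length $m$.

**Lemma 2.** *There are a function $A:\mathbb N\to(0,\infty)$, a constant $D\ge3$, and a set of integers $m\ge2$, called active, with the following properties.*

*a. $A(1)\ge\log(2/p)$, $A(m)/m$ is nonincreasing, and $A(m)\le DI(500m)$.*

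*b. If $m\ge2$ is inactive, then $A(m)=A(\lfloor m/2\rfloor)+A(\lceil m/2\rceil)$.*

*c. To each active $m$ corresponds an integer $k_m$ with $20\le k_m\le m$ and $A(m)\ge3\gamma(k_m)$. Writing $g_m=\lfloor k_m/4\rfloor$ and $G_m=A(m)g_m/m$, we have*

$$G_m\ge100\log m,\qquad A(R)\le\frac{A(m)}mR+\frac{G_m}{100}\quad(1\le R\le m). \tag{6}$$

**Proof:** Since $H_k/H_{k-1}=(1-1/(k\varrho_k))^{-1}$, we have $H_k=k^{o(1)}$. Choose $k_0\ge20$ so that $\varrho_k\ge501$ and $2H_k+1\le\sqrt k$ for all $k\ge k_0$. Let $\mathcal K=\{k\ge k_0:\gamma(k)\le k^2\}$, and for $a>0$ put

$$h(a)=\sum_{k\notin\mathcal K}\frac1{\gamma(k)}+\sum_{k\in\mathcal K:\ \gamma(k)\le a}\frac1{\gamma(k)} .$$

The first sum is at most $H_{k_0}+1$. Define

$$a(m)=\min\{a>0:ah(a)\ge500m\},\qquad A(m)=Da(m),$$

where $D\ge3$ is large enough that $A(1)\ge\log(2/p)$. Part a holds because $h$ is nondecreasing and $ah(a)\ge T(a)$ for $a\ge1$.

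Call $m\ge2$ active if $a(\lfloor m/2\rfloor)\le\gamma(k)\le a(m)$ for some $k\in\mathcal K$. If $m$ is inactive, $h$ has no jump in this closed interval. Then $a(R)$ is proportional to $R$ for $\lfloor m/2\rfloor\le R\le m$, which proves part b.

Let $m$ be active and write $a=a(m)$. Let $k=k_m$ be the largest member of $\mathcal K$ with $\gamma(k)\le a$. Then

$$H_k\le h(a)=h(\gamma(k))\le2H_k+1\le\sqrt k .$$

For $R\le m$ put $s=a(R)$. Minimality gives $sh(s-)\le500R$, and $h(a)-h(s-)\le k/s$. Hence

$$s\,h(a)\le500R+k. \tag{7}$$

Taking $R=m$ gives $500m\ge\gamma(k)H_k-k\ge500k$, so $k\le m$. Combining (7) with $h(a)\ge500m/a$ and $g_m\ge k/5$ gives the second inequality in (6).

Since $m$ is active, $500\lfloor m/2\rfloor\le\gamma(k)h(\gamma(k))\le k^{5/2}$, so $m\le k^3$. Therefore

$$G_m\ge\frac{500Dg_m}{h(a)}\ge300\sqrt k\ge100\log m .\qquad\square$$

We next define signed measures $\sigma_m$ on $\{0,1\}^m$ and $Z_\ell$ on $\{0,1\}^\ell$. Let $\delta_R$ be the point mass at the word of $R$ ones. Let $\sigma_1$ be the Bernoulli law with mean $p$, and put $\sigma_m=0$ for inactive $m\ge2$.

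For active $m$, divide $m$ sites into $K_m=\lfloor m/g_m\rfloor\ge4$ consecutive *cells*, with lengths $d_1,\dots,d_{K_m}$ in $[g_m,2g_m)$. Starting from $Z_0=1$, set

$$\sigma_m=2e^{-A(m)}\bigotimes_{i=1}^{K_m}(\delta_{d_i}-Z_{d_i}),\qquad
Z_\ell=\sum_{r\ge1}\ \sum_{\substack{m_1+\dots+m_r=\ell\\ m_i\ge1}}\sigma_{m_1}\otimes\dots\otimes\sigma_{m_r}. \tag{8}$$

Cells are shorter than $m$, so the recursion is well defined. By induction each $Z_\ell$ has total mass 1. Thus, for $m\ge2$, *the measure $\sigma_m$ vanishes when any one cell is integrated out.*

Classifying the terms of (8) by the factor that crosses a given cut yields

$$Z_{s+t}=Z_s\otimes Z_t+\sum_{0\le i<s,\ 0\le j<t}Z_i\otimes\sigma_{s+t-i-j}\otimes Z_j . \tag{9}$$

Each $\sigma_m$ occurs at most $m$ times in this sum.

For $\ell\ge2$, let $d(\ell)$ be the maximum of $A(R)+A(R')-A(R+R')$ over $R,R'\ge1$ with $R+R'\le\ell$. Lemma 2a gives $d(\ell)\ge0$. Together with (6), it also gives

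$$d(\ell)\le G_m/50\quad\text{for active }m\ge\ell. \tag{10}$$

**Lemma 3.** *Each $Z_\ell$ is a probability measure. For $\ell\ge1$, and for all $s,t\ge1$ with $s+t=\ell$,*

$$Z_\ell\ge2e^{-A(\ell)}\delta_\ell, \tag{11}$$

$$\tfrac12\,Z_s\otimes Z_t\le Z_\ell\le\ell^2e^{d(\ell)}\,Z_s\otimes Z_t . \tag{12}$$

**Proof:** We use induction on $\ell$. The case $\ell=1$ follows from Lemma 2a. Fix $\ell=s+t$ and a term of (9) with $m=\ell-i-j$ active. Write $g=g_m$ and $G=G_m$. Expand

$$\sigma_m=2e^{-A(m)}\sum_{\mathcal S}(-1)^{|\mathcal S|}\pi_{\mathcal S}.$$

Here $\mathcal S$ ranges over sets of cells, and $\pi_{\mathcal S}$ is the product measure with a factor $Z$ on each cell in $\mathcal S$ and ones elsewhere.

Suppose that $|\mathcal S|=r\ge1$. We compare $Z_i\otimes\pi_{\mathcal S}\otimes Z_j$ with $Z_s\otimes Z_t$ in three steps. Each step applies the induction hypothesis only to lengths below $\ell$.

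1. If the cut falls inside a cell of $\mathcal S$, split that factor by the upper bound in (12). By (6) and (10), this costs a factor of at most $m^2e^{G/50}\le e^{G/25}$.

2. The cut and the cells of $\mathcal S$ leave at most $r+2$ runs of ones, of total length at most $m-rg$. By (11), a run of length $R$ may be replaced by $e^{A(R)}Z_R$. By (6), the total cost is at most $\exp(A(m)-rG+(r+2)G/100)$.

3. Counting $Z_i$ and $Z_j$, there are now at most $2r+4$ factors. Merge those on each side of the cut by the lower bound in (12). This costs at most $2^{2r+2}$.

There are at most $m^r$ sets of size $r$, and $e^{-G}\le m^{-100}$. Hence

$$2e^{-A(m)}\sum_{\mathcal S\ne\emptyset}Z_i\otimes\pi_{\mathcal S}\otimes Z_j
\le8\sum_{r\ge1}(4m)^re^{-0.93rG}\,Z_s\otimes Z_t\le m^{-10}Z_s\otimes Z_t .$$

Sum over all terms of (9). The contributions with $\mathcal S\ne\emptyset$ are bounded in absolute value by $\frac12Z_s\otimes Z_t$, and those with $\mathcal S=\emptyset$ are nonnegative. This proves the lower bound in (12), and hence $Z_\ell\ge0$.

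If $\ell$ is active, retaining the term with $i=j=0$ and $\mathcal S=\emptyset$ proves (11). If $\ell$ is inactive, (11) follows from the lower bound in (12), Lemma 2b and the induction hypothesis.

Finally, a term with $\mathcal S=\emptyset$ has one run on each side of the cut. Applying (11) twice and merging twice bounds it by $2e^{d(\ell)}Z_s\otimes Z_t$. There are at most $st\le\ell^2/4$ such terms. Thus

$$Z_\ell\le\big(\tfrac32+\tfrac12\ell^2e^{d(\ell)}\big)Z_s\otimes Z_t,$$

which gives the upper bound in (12). □

**Proof of Theorem 3, remaining case:** Write $|\sigma|$ for the total variation norm. For active $m$, Lemma 2c gives $K_m\le A(m)/G_m\le A(m)/100$ and $A(m)\ge4G_m\ge400\log m$. Since also $A(m)\ge3\gamma(k_m)$,

$$|\sigma_m|\le2^{K_m+1}e^{-A(m)}\le m^{-10}\,b(k_m). \tag{13}$$

*Stationarity.* Place $Z_\ell$ on an interval $U\subset\mathbb Z$, and let $W$ be a subinterval. In (8), fix the factors whose intervals meet $W$. Summing over the others produces two measures $Z_i$ and $Z_j$, which integrate to one.

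The marginal on $W$ is therefore a sum over families of consecutive intervals in $U$ that each meet $W$ and together cover it. Only the first and last interval of a family can extend outside $W$. By (13), the sum converges absolutely as $U\uparrow\mathbb Z$.

The limits are consistent probability measures and are invariant under translation. They define a stationary binary process $(\eta_t)$. When $W$ is a single site, every $\sigma_m$ with $m\ge2$ has a whole cell integrated out. Hence $\mathbb P(\eta_t=1)=p$.

*Mixing.* Fix $k\ge1$. Apply (9) at the cut between $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor+1$, and integrate out the sites $1,\dots,k-1$.

Suppose that a factor $\sigma_m$ crosses the cut and that $k_m\le k$. Its cell containing $\lfloor k/2\rfloor$ has length less than $k/2$, so it lies among the integrated sites. That term vanishes. By (13), the remaining terms have total norm at most

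$$\sum_{m\ge20}m^{-9}b(k)\le b(k)/3 .$$

The joint law of the two sides is thus within $b(k)/3$ of a product of probability measures. It is consequently within $b(k)$ of the product of its own marginals. This bound passes to the limit on every pair of finite windows, so $\beta(k)\le b(k)$.

*Runs.* Apply the lower bound in (12) at both ends of $[0,n)$, and then apply (11). This gives

$$\mathbb P(\eta_0=\dots=\eta_{n-1}=1)\ge\tfrac12e^{-A(n)}\ge\tfrac12\exp(-DI(500n)). \tag{14}$$

Given $\eta$, draw the $X_t$ independently, from $P(\cdot\mid B)$ when $\eta_t=1$ and from $P(\cdot\mid B^c)$ otherwise. This does not increase the mixing coefficients. So $(X_t)$ is a stationary member of $\mathcal M(P,b)$.

It remains to move $D$ inside $I$. If $k$ is the largest index with $\gamma(k)\le Du$, then $T(Du)\ge k\varrho_k$ and $T(Du)\le DT(u)+Dk$. As $\varrho_k\to\infty$, it follows that $T(Du)\le2DT(u)$ for large $u$. Hence $DI(500n)\le I(1000Dn)$ for large $n$, and (14) completes the proof. □

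**Remark:** We do not prove a matching lower bound when $\varrho_k$ is unbounded but does not tend to infinity. The upper bounds and Corollary 1 below hold for those rates too.

## 5 Exponential Convergence and Empirical Risk Minimization

We first identify the rates for which the exponential convergence of the independent case is preserved.

**Corollary 1.** *Let $\mathcal F$ be uniformly convergent and contain a function that is not $P$-almost surely constant. For any rate $b$, the following are equivalent.*

*a. Every stationary process in $\mathcal M(P,b)$ satisfies $\limsup_n n^{-1}\log\mathbb P(\Delta_n>\epsilon)<0$ for every $\epsilon>0$.*

*b. $\displaystyle\sum_k\frac1{\log(e/b(k))}<\infty$.*

**Proof:** If the series converges, then $I(x)\ge x/H_\infty$ and Theorem 1a applies.

Suppose that it diverges. Put $b'(k)=\min(b(k),e^{-k})$, so that $\gamma'(k)=\max(\gamma(k),1+k)$. Then $\sum1/\gamma'(k)=\infty$. Indeed, either $\gamma'=\gamma$ eventually, or $k/\gamma'(k)$ does not tend to zero, which rules out convergence of a series with decreasing terms.

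It follows that $\varrho'_k\ge H'_k\to\infty$ and $I_{b'}(n)=o(n)$. For small $\epsilon$, Theorem 1b provides one stationary process in $\mathcal M(P,b')\subseteq\mathcal M(P,b)$ with $\mathbb P(\Delta_n>\epsilon)\ge e^{-o(n)}$. □

Under geometric mixing, Theorem 2 takes a simple form.

**Corollary 2.** *Let $\mathcal F$ be countable, and suppose that the $X_t$ have common law $P$ and $\beta(k)\le Ke^{-ak}$ for some $K\ge1$ and $a>0$. There is $C=C(K,a)$ such that, for all $n$ and all $u\ge1$,*

$$\mathbb P\Big(n\Delta_n>20E_n+C\big(\sqrt{nu}+u\log(eu)\big)\Big)\le e^{-u}.$$

**Proof:** Take $b(k)=\min(1,Ke^{-ak})$. Summing a harmonic series gives, for $x\le n$,

$$T_{b_x}(u)\le C_1u\big(\log(eu)+\log(n/x)\big),$$

with $C_1=C_1(K,a)\ge1$. Let $x=C_1(\sqrt{nu}+u\log(eu))$. If $x>n$, there is nothing to prove. Otherwise

$$u\log(n/x)\le u\log\sqrt{n/u}\le\sqrt{nu},$$

so Theorem 2 applies with $V\le\sum_kb(k)<\infty$. □

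For a single function $E_n=O(\sqrt n)$. Corollary 2 then gives, for $n\ge2$ and $y>0$,

$$\mathbb P\big(|S_{[0,n)}(f)|>y\big)\le C\exp\Big(-\frac{cy^2}{n+y\log n}\Big).$$

For β-mixing processes this removes the factor $\log\log n$ from the inequality of Merlevède, Peligrad and Rio (2009). Theorem 1b, with $y=\epsilon n$, shows that $\log n$ cannot be replaced by any function of smaller order. Since β-mixing implies strong mixing at the same rate, a factor $\log n$ is necessary in their inequality as well.

Finally, we return to the selection problem of the introduction.

**Corollary 3.** *Let $\mathcal F$ be uniformly convergent, and let $f_n$ minimize the sample average over $\mathcal F$. For $0<\epsilon\le1$ and all large $n$, every process in $\mathcal M(P,b)$ satisfies*

$$\mathbb P\big(Pf_n>\inf_{\mathcal F}Pf+2\epsilon\big)\le C\exp(-I(cn)),$$

*with $c,C$ depending only on $\epsilon$. Conversely, let $b$ be regular and let $\mathcal F=\{f,f'\}$, where $Pf<Pf'$ and $P(f'<f)>0$. For every large $n$, some stationary process in $\mathcal M(P,b)$ makes the rule select $f'$ with probability at least $c'\exp(-I(C'n))$.*

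**Proof:** The first claim follows from Theorem 1a, since $Pf_n-\inf_{\mathcal F}Pf\le2\Delta_n$. For the second, apply Theorem 3 with $B=\{f'<f\}$. □
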